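# The Decision Complexity of Action Repetition: Safe Regions Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning, repeating actions limits the number of decisions per episode, and with it the variance of policy gradient (PG) estimators. A repetition can end after a duration chosen in advance or, as in Safe Action Repetition (SAR), when the state leaves a ball. We determine how many decisions each approach needs to be $\varepsilon$-optimal, uniformly in the time scale $\delta$. The setting is nonlinear control with twice differentiable dynamics and rewards and arbitrary additive Lévy noise. For small $\delta$, durations chosen in advance need $\Theta(\varepsilon^{-1})$ decisions in the worst case, whatever the noise. SAR needs $\Theta(\varepsilon^{-1/2}+\sup_{|\xi|\le\varepsilon^{-1/2}}|\psi(\xi)|)$, where $\psi$ is the characteristic exponent of the noise, and no other rule does better. The saving is quadratic for random impulses, and it is unbounded exactly when the noise has no Brownian part. The main step shows that safe regions of radius $\rho$ cost only $O(\rho^2)$ in return. It requires no convexity, no nondegeneracy of the noise, and no regularity of the optimal policy.

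## 1 Introduction

Control problems in continuous time usually reach a reinforcement learning (RL) agent after discretization by a time scale $\delta$. A small $\delta$ lets the agent react quickly, but it harms standard algorithms. Action values become indistinguishable [1], and the variance of the PG estimator grows with the number of decisions [2, 3]. Action repetition addresses this by separating the number of decisions from the number of time steps.

There are two common ways to end a repetition. Frame skipping and FiGAR [4] fix the duration when the action is chosen. SAR, introduced by Park, Kim and Kim [3], keeps the action until the state leaves a *safe region* around the state where it was chosen. Park et al. argued that the second approach is better in stochastic environments. Their evidence consists of experiments and a two-state example in which a penalty tends to infinity and the time allowed for reacting tends to zero.

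This leaves three questions. Does the advantage survive when rewards are bounded and smooth? Which kinds of noise produce it? Could a more elaborate stopping rule improve on a ball?

We answer all three for additive noise. Table 1 shows the answer in the main cases.

| Noise | Durations chosen in advance | SAR | Best possible rule |
|---|---|---|---|
| Random impulses (compound Poisson) | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Symmetric $\alpha$-stable, $0<\alpha<2$ | $\varepsilon^{-1}$ | $\varepsilon^{-\max(\alpha,1)/2}$ | $\varepsilon^{-\max(\alpha,1)/2}$ |
| Any noise with a Brownian part | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

*Table 1: Worst-case number of decisions for $\varepsilon$-optimality when $\delta\le\varepsilon$, up to constants.*

The difficult part is the upper bound for SAR. A cost of $\rho^2$ is expected when the optimal action depends smoothly on the state and small action errors have only a second-order effect. Neither property follows from smoothness of the environment. Optimal policies can jump or chatter, value functions can have kinks, and degenerate noise need not move the state away from the places where this happens. We show that the cost is nevertheless $O(\rho^2)$.

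We make the following contributions:

- We find the minimax number of decisions for each class of policies, for every Lévy noise and uniformly in $\delta$. SAR with a constant radius and a random time limit is optimal among all policies (Theorem 1).
- We show that the failure of precomputed durations is not confined to a worst case. Under jumps of full support, it occurs whenever two regions of the state space call for different actions (Proposition 2).
- We prove the quadratic bound on the cost of safe regions for general i.i.d. disturbances (Theorem 3).

## 2 Related Work

**Action repetition.** FiGAR [4], TempoRL [5] and TaCoS [6] learn a duration together with each action. Metelli et al. [7] bound the loss caused by a fixed repetition count. Zhong [8] computes the leading-order cost of holding actions fixed in a controlled jump model. These works study durations that cannot be interrupted.

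**Event-triggered control.** In control theory, the two approaches are called self-triggered and event-triggered control [9]. Åström and Bernhardsson [10] found that event triggering gains a constant factor for a scalar Brownian system. The closest result to ours is due to Rosenbaum and Tankov [11]. They showed that hitting-time rules discretize a given hedging strategy at a faster rate than uniform grids in pure-jump models. The dependence of the rate on jump activity is therefore known for tracking a prescribed target. In our problem, actions change the state, and no regular target is available.

**Time discretization.** For controlled diffusions with Lipschitz data, Krylov [12] bounded the cost of holding actions for time $h$ by $O(h^{1/6})$, and Jakobsen et al. [13] improved this to $O(h^{1/4})$. Estimates for small switching costs [14, 15] translate into $O(\varepsilon^{-2})$ state-triggered decisions, with or without jumps. These results allow multiplicative noise and rougher data than ours, but their rates do not detect the type of noise. For smooth deterministic problems, a first-order bound is classical [16].

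**Techniques.** Smoothing the value function of the restricted problem and using it as a supersolution is Krylov's idea [12]. Lin and Tadmor [17] used semiconcavity to obtain better rates on average over the state than pointwise. Switching at Poisson times is studied in [18]. Our activity function is a discrete form of the quantity that governs exit times of Lévy processes [19, 20].

## 3 Preliminaries

**Environments.** We consider a time limit $T$, a time scale $\delta=T/n$, states in $\mathbb R^d$, and the discretized MDP

$$
s_{i+1}=s_i+\delta F(s_i,a_i)+w_i,\qquad J(\pi)=\mathbb E\sum_{i=0}^{n-1}\delta\, r(s_i,a_i).
$$

The disturbances $w_i$ are i.i.d. copies of $w$, independent of $s_0$. Their *activity* at scale $\rho\in(0,1]$ is

$$
\Psi(\rho)=\frac1\rho+\frac1\delta\sup_{|\xi|\le1/\rho}\big|1-\mathbb E e^{\mathrm i\xi\cdot w}\big|. \tag{1}
$$

Roughly, $\Psi(\rho)$ measures how often the state can move by $\rho$ in unit time. We fix $\Lambda\ge2$, take $\delta\le1/(2\Lambda)$, and assume the following.

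- **(A1)** The action space $\mathcal A$ is a separable metric space, and $F,r$ are continuous in $a$. They are $C^2$ in $s$, and they and their first two $s$-derivatives are bounded by $\Lambda$.
- **(A2)** The initial state has a density $p$ with $\int(|\nabla p|+\|\nabla^2p\|)\le\Lambda$.
- **(A3)** $\Psi(1)\le\Lambda$.

Action sets may be finite, and the noise may be asymmetric, heavy-tailed, or confined to a few coordinates. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,T,\Lambda$.

The main example is $w_i=L_{(i+1)\delta}-L_{i\delta}$ for a Lévy process with $\mathbb Ee^{\mathrm i\xi\cdot L_t}=e^{-t\psi(\xi)}$. Put $\psi^*(R)=\sup_{|\xi|\le R}|\psi(\xi)|$. For $\operatorname{Re}z\ge0$ we have $|1-e^{-z}|\le|z|$, and also $|1-e^{-z}|\ge|z|/2$ if $|z|\le1$. Since $\psi$ is continuous and $\psi(0)=0$,

$$
\min\{\delta^{-1},\Psi(\rho)\}\asymp\min\{\delta^{-1},\ \rho^{-1}+\psi^*(\rho^{-1})\}. \tag{2}
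$$

Moreover, (A3) holds for every $\delta$ once $\Lambda\ge1+\psi^*(1)$.

**Policies.** A policy makes a decision at step $0$ and can change its action only at decisions. We write $N(\pi)$ for its expected number of decisions. Its *loss* is $J^*-J(\pi)$, where $J^*$ is the optimal return with a decision at every step. We compare three classes.

- A **general** policy uses any causal rule for its actions and decision steps.
- A **time-triggered** policy fixes the step of its next decision at each decision. It may use the whole history and private randomness to do so. Frame skipping and FiGAR belong to this class.
- A **SAR$(\rho,q)$** policy decides when the state is at distance more than $\rho$ from the state of the last decision. It also decides when an independent coin, tossed at each step, shows heads, which has probability $q$. Its action is a function of the current step and state.

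Park et al. [3] also limit the duration of a repetition. The coin makes this limit geometrically distributed, and $q=0$ removes it.

## 4 Decision Complexity

We first state the minimax result (Section 4.1). We then examine time-triggered policies in individual environments (Section 4.2) and present the bound behind the optimality of SAR (Section 4.3).

### 4.1 The Number of Decisions at Every Time Scale

Fix $p$ and a Lévy process $L$ with $1+\psi^*(1)\le\Lambda$. The *decision complexity* of a policy class $\Pi$ is

$$
N_\Pi(\varepsilon,\delta)=\sup_{(\mathcal A,F,r)}\ \inf\{N(\pi):\pi\in\Pi,\ J^*-J(\pi)\le\varepsilon\},
$$

where the supremum is over environments satisfying (A1).

**Theorem 1.** *Suppose that $L$ is not deterministic. For all sufficiently small $\varepsilon$ and all $\delta=T/n\le1/(2\Lambda)$,*

$$
N_{\mathrm{SAR}}(\varepsilon,\delta)\asymp N_{\mathrm{general}}(\varepsilon,\delta)\asymp\min\big\{\delta^{-1},\ \varepsilon^{-1/2}+\psi^*(\varepsilon^{-1/2})\big\}, \tag{3}
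$$

$$
N_{\mathrm{time}}(\varepsilon,\delta)\asymp\min\{\delta^{-1},\ \varepsilon^{-1}\}. \tag{4}
$$

*The constants depend only on $d,T,\Lambda$, except that the lower bound in (4) also depends on $L$. The upper bound in (3) is attained with $\rho=c\sqrt\varepsilon$ and $q=\min\{1,\delta\Psi(\rho)\}$.*

The proof is in Appendix B. The same pair $(\rho,q)$ works for every environment in the class. The lower bound in (3) holds even for an agent that knows all disturbances in advance.

**Which noise favors safe regions?** Let $\Sigma$ be the covariance of the Brownian part of $L$. The Lévy–Khintchine formula gives $\psi(\xi)=\frac12\xi^\top\Sigma\xi+o(|\xi|^2)$ as $|\xi|\to\infty$. Hence, as $\varepsilon\to0$ with $\delta\le\varepsilon$,

$$
N_{\mathrm{SAR}}/N_{\mathrm{time}}\to0\quad\text{if and only if}\quad\Sigma=0.
$$

Table 1 follows because $\psi^*$ is bounded for compound Poisson noise and $\psi^*(R)\asymp R^\alpha$ for symmetric stable noise.

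**Variance of the policy gradient estimator.** Proposition 2 of [3] measures variance through an extra action coordinate. It is drawn from $\mathcal N(\theta,1)$ at each decision and has no effect on the environment, and an independent $\mathcal N(0,1)$ variable is added to the return $R$. The estimator $G$ is $R$ times the sum of the centered draws. The same construction in our environments gives $\mathbb V[G]=\mathbb E[R^2\cdot\#\text{decisions}]$, so

$$
N(\pi)\le\mathbb V[G]\le(1+\Lambda^2T^2)\,N(\pi).
$$

Thus (3) and (4) also give the minimax order of this variance among $\varepsilon$-optimal policies.

### 4.2 Durations Chosen in Advance

The lower bound in (4) holds in a wide range of individual environments. Let $V_k$ be the optimal value function with $k$ steps left, and define the action gap

$$
A_i(s,a)=V_{n-i}(s)-\delta r(s,a)-\mathbb EV_{n-i-1}(s+\delta F(s,a)+w)\ge0.
$$

**Proposition 2.** *Fix an environment whose Lévy measure charges every nonempty open set. Suppose there are open balls $U,U'$, a compact interval $I\subset(0,T)$ of positive length, and $c_0>0$ such that, for all small $\delta$,*

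$$
A_i(s,a)+A_j(s',a)\ge c_0\delta\qquad(a\in\mathcal A,\ s\in U,\ s'\in U',\ i\delta,j\delta\in I). \tag{5}
$$

*Then, for all small $\delta$, every time-triggered policy with loss at most $\varepsilon$ has $N(\pi)\ge c\min\{\delta^{-1},\varepsilon^{-1}\}$. Here $c>0$ depends on the environment but not on $\varepsilon$ or $\delta$.*

The proof is in Appendix C. Condition (5) says that no action is nearly optimal in both balls. For a sufficient condition, let $\bar r(s)=\sup_a r(s,a)$ and $\Gamma(s,a)=\bar r(s)-r(s,a)$. Then (5) holds as soon as two states $x,x'$ satisfy

$$
\inf_a\,[\Gamma(x,a)+\Gamma(x',a)]>0. \tag{6}
$$

Under isotropic stable noise with $\alpha<2$, or Gaussian impulses of full rank, SAR therefore needs polynomially fewer decisions in every such environment.

### 4.3 The Cost of Safe Regions

Our main estimate applies to any i.i.d. disturbances satisfying (A3).

**Theorem 3.** *Let $\delta\le\rho\le1$ and $q\in[0,1]$, and suppose that*

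$$
\beta=1-(1-q)\,\mathbb P\big(|w|\le(\Lambda+2)\rho\big)>0.
$$

*In every environment satisfying (A1)–(A3), there is a SAR$(\rho,q)$ policy $\pi$ with*

$$
J^*-J(\pi)\le C\rho^2\Big(1+\frac{\delta\Psi(\rho)}\beta\Big)^2,\qquad N(\pi)\le qn+C\Psi(\rho).
$$

When $q=\delta\Psi(\rho)\le1$, the loss is $O(\rho^2)$ with $O(\Psi(\rho))$ decisions.

Sometimes no time limit is needed. For isotropic stable noise with $1\le\alpha<2$, the stable tail gives $\mathbb P(|w|>(\Lambda+2)\rho)\gtrsim\min\{1,\delta\rho^{-\alpha}\}\gtrsim\delta\Psi(\rho)$, with constants depending on the noise. A ball of constant radius with $q=0$ then attains the optimal order.

The proof, in Appendix D, has three parts. Call a step an *event* if it follows a large disturbance or a head of the coin. SAR decides at every event, so it suffices to study the value $u_k$ of deciding only at events.

1. The Bellman residual of $u$ is a difference of two nonnegative terms. After averaging over the state and the remaining time with an exponential-tailed kernel, the first term dominates the second. The averaged residual therefore has the right sign, and no error is charged per decision.
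2. The function $u$ is almost convex jointly in the state and the remaining time. This converts the averaged comparison into a bound on $V-u$ by a second difference of $V$.
3. That second difference can be of first order at a kink. We show that it is of second order on average over $p$.

## 5 Conclusion

We determined the decision complexity of smooth nonlinear control under additive Lévy noise, uniformly in the time scale. Balls of constant radius with a random time limit are minimax optimal among all stopping rules. Their worst-case advantage over precomputed durations ranges from a quadratic saving for impulses to at most a constant factor for Brownian noise.

**Limitations and future directions.** Our results concern the best policy in each class, and do not bound the number of episodes needed to learn it. The constants depend on the dimension and grow exponentially with $\Lambda T$. The proofs use a smooth initial density and noise that is independent of the state and action. Extending (3) to multiplicative noise or partial observations remains open.

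## 6 Broader Impact

This work is theoretical. It may help designers judge whether continuous monitoring of a system is worth its cost. Its guarantees concern expected return, so they do not certify that a safe region prevents dangerous states.

## A Preliminary Estimates

**Lemma 4.** *Let $\rho\in(0,1]$ and $b=(\Lambda+2)\rho$.*

1. *$\Psi(\rho)\le\Psi(\rho/2)\le4\Psi(\rho)$.*
2. *$\mathbb E\min\{|w|^2,b^2\}\le C\delta\rho^2\Psi(\rho)$ and $|\mathbb E[w;|w|\le b]|\le C\delta\rho\Psi(\rho)$.*
3. *If $|\varphi|$, $\rho|\nabla\varphi|$ and $\rho^2\|\nabla^2\varphi\|$ are at most $1$, and $|y|\le\Lambda\delta$, then $|\mathbb E\varphi(s+y\pm w)-\varphi(s)|\le C\delta\Psi(\rho)$.*
4. *$\|\mathbb Ep(\cdot-w)-p\|_{L^1}\le C\delta$.*

*Proof.* For (1), take expectations in $1-z^2=2(1-z)-(1-z)^2$ with $z=e^{\mathrm i\xi\cdot w}$, and use $\mathbb E|1-z|^2=2\operatorname{Re}(1-\mathbb Ez)$.

The average of $1-\cos(\xi\cdot w)$ over $|\xi|\le1/\rho$ is at least $c\min\{|w|^2/\rho^2,1\}$. This gives the first part of (2). For a unit vector $e$, the difference between $\sin(e\cdot w/\rho)$ and $(e\cdot w/\rho)1_{|w|\le b}$ is at most $C\min\{|w|^2/\rho^2,1\}$ in absolute value. This gives the second part.

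For (3), the shift by $y$ costs at most $\Lambda\delta/\rho$. Expand to second order on $\{|w|\le b\}$, use boundedness on its complement, and apply (2). The same argument in $L^1$ with $\rho=1$ gives (4). ∎

**Finite action sets.** In upper bounds we may assume that $\mathcal A$ is finite. Indeed, round the actions of any policy to the nearest of the first $m$ points of a dense sequence. The returns converge as $m\to\infty$ by dominated convergence, and none of our constants depends on $\mathcal A$.

**Controls.** A *control* is an action sequence in which $a_i$ is a function of the disturbances and coins before step $i$. A policy started from a given state defines a control, which can then be run from any other state.

For a fixed control and $i\le3n$, Gronwall's inequality bounds the first two derivatives of $s_i$ in $s_0$ by $C$. The same holds for $\mathbb Er(s_i,a_i)$. Consequently, the supremum of the $k$-step return over a fixed family of controls is $Ck\delta$-Lipschitz for $k\le3n$. It is also *semiconvex*, meaning that adding $C|s|^2$ makes it convex.

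Finally, apply Lemma 4(3) with $\rho=1$ to $r(\cdot,a^*)$, where $a^*$ maximizes $r(s_i,\cdot)$. Under every control, this gives

$$
\mathbb E\bar r(s_{i+1})\ge\mathbb E\bar r(s_i)-C\delta. \tag{7}
$$

## B Proof of Theorem 1

### B.1 Upper Bound for SAR

Take $\rho=c\sqrt\varepsilon$ and $q=\min\{1,\delta\Psi(\rho)\}$. If $q=1$, the policy decides at every step and its loss can be made arbitrarily small. Otherwise $\delta<\rho$ and $\beta\ge q=\delta\Psi(\rho)$, so Theorem 3 gives loss at most $\varepsilon$ for small $c$. In both cases $N(\pi)\le C\min\{\delta^{-1},\Psi(\rho)\}$. Lemma 4(1) and (2) give the upper bound in (3).

### B.2 Lower Bound for General Policies

Take $\mathcal A=\mathbb R^d$, $r(s,a)=e^{-|s-a|^2}$, and a constant drift $F=v\in\{0,e_1\}$. Then $J^*=T$. For $\rho\le1$ and $|\xi|\le1/\rho$,

$$
1-r(s,a)\ge\tfrac12\min\{|s-a|^2,1\}\ge\frac{\rho^2}8\,|e^{\mathrm i\xi\cdot s}-e^{\mathrm i\xi\cdot a}|^2. \tag{8}
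$$

Let $\phi=\mathbb Ee^{\mathrm i\xi\cdot(\delta v+w)}$. We can choose $v$ and $\xi$ so that

$$
|1-\phi|\ge c\min\{1,\delta\Psi(\rho)\}. \tag{9}
$$

If the second term of (1) is the larger one, take $v=0$ and a maximizing $\xi$. Otherwise take $\xi=e_1/\max\{\rho,\delta\}$. Then either $|\phi|\le1/2$, or the two choices of $v$ give values of $\phi$ at distance at least $c\min\{1,\delta/\rho\}$. In either case one choice satisfies (9).

Let $m=\lceil8/|1-\phi|\rceil$. We show that loss at most $\varepsilon$ forces $N(\pi)\ge n/(8m)$ when $\rho^2=128\varepsilon/T$. This is trivial if $m>n$, so assume $m\le n$.

Consider $K=\lfloor n/m\rfloor$ disjoint windows of $m$ steps. In one window, let $\bar z$ be the average of $e^{\mathrm i\xi\cdot s_i}$. Summing geometric series gives

$$
\mathbb E|\bar z|^2\le\frac2{m^2}\sum_{j<m}\Big|\sum_{l\le j}\phi^l\Big|\le\frac4{m|1-\phi|}\le\frac12.
$$

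If the action is constant in the window, (8) bounds the loss there from below by $\rho^2\delta m(1-|\bar z|^2)/8$. Since $0\le1-|\bar z|^2\le1$, summing over windows gives

$$
J^*-J(\pi)\ge\frac{\rho^2\delta m}8\Big(\frac K2-N(\pi)\Big).
$$

If $N(\pi)\le K/4$, the right side is at least $\rho^2T/64=2\varepsilon$. Hence $N(\pi)>K/4\ge n/(8m)$. Together with (9), Lemma 4(1) and (2), this proves the lower bound in (3). The argument does not use causality of the policy.

### B.3 Lower Bound for Time-Triggered Policies

Use the same environment with $v=0$. Since $L$ is not deterministic, some $|\xi|\le1$ has $\operatorname{Re}\psi(\xi)>0$. Condition on a decision at step $i$ with action $a$ and duration $m$. For $j<m$,

$$
\mathbb E|e^{\mathrm i\xi\cdot s_{i+j}}-e^{\mathrm i\xi\cdot a}|^2\ge2\big(1-e^{-j\delta\operatorname{Re}\psi(\xi)}\big)\ge c\,j\delta,
$$

where $c$ now depends on $L$. By (8) with $\rho=1$, this repetition costs at least $c\delta^2m(m-1)$.

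The durations, truncated at the time limit, sum to $n$. The Cauchy–Schwarz and Jensen inequalities give $J^*-J(\pi)\ge c\delta^2(n^2/N(\pi)-n)$. Loss at most $\varepsilon$ therefore requires $N(\pi)\ge c/(\varepsilon+\delta)$.

### B.4 Upper Bound for Time-Triggered Policies

We show that deciding every $m$ steps costs at most $Ch$, where $h=m\delta\le T$. Since $m=1$ costs nothing, this proves the upper bound in (4). Discarding fewer than $m$ final steps changes returns by at most $\Lambda h$, so assume that $m$ divides $n$.

Let $S_b$ be the sum of the disturbances in block $b$. We use two auxiliary systems, which both follow $y\mapsto y+\delta F(y,a)$ inside blocks. The *early* system receives $S_b$ at the start of block $b$, and the *late* system receives it at the end.

**Comparison with the true system.** We claim that the expected return differs by at most $Ch$ from that of the early system, for every control. The same holds for the late system if the actions of each block are fixed at its start.

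Write $s_i=y_i+M_i+e_i$. In the early case, $-M_i$ is the sum of the block's disturbances from step $i$ on. In the late case, $M_i$ is the sum of those before step $i$. Then $e_0=0$ and $e_{i+1}-e_i=\delta\eta_i+O(\delta|e_i|)$, where

$$
\eta_i=\begin{cases}F(s_i,a_i)-F(s_i-M_i,a_i)&\text{(early)},\\ F(y_i+M_i,a_i)-F(y_i,a_i)&\text{(late)}.\end{cases}
$$

Let $\mathcal G_i$ be the history at step $i$ in the early case, and at the start of the block in the late case. In the formula for $\eta_i$, the variable $M_i$ is independent of $\mathcal G_i$ and everything else is $\mathcal G_i$-measurable. Iterating Lemma 4(3) with $\rho=1$, for $F$ and for $1-e^{-|\cdot|^2}$, gives

$$
|\mathbb E[\eta_i\mid\mathcal G_i]|\le Ch,\qquad\mathbb E|\eta_i|^2\le Ch.
$$

The variables $\eta_i-\mathbb E[\eta_i\mid\mathcal G_i]$ from different blocks are orthogonal. Hence

$$
\mathbb E\Big|\delta\sum_{l<i}\eta_l\Big|\le Ch+\big((T/h)\,h^2\,Ch\big)^{1/2}\le Ch.
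$$

Gronwall's inequality gives $\mathbb E|e_i|\le Ch$. The same decomposition with $r$ in place of $F$ proves the claim.

**Holding actions in the late system.** Let $\tilde V$ be the optimal value of the late system. If the agent is told $S_b$ at the start of block $b$, the early system is a copy of the late system started from $s_0+S_0$. The claim and Lemma 4(4), iterated $m$ times, give

$$
J^*\le\mathbb E\tilde V(s_0+S_0)+Ch\le\mathbb E\tilde V(s_0)+Ch.
$$

Consider a block of the late system that starts at $y$. Its optimal continuation value $\varphi$, averaged over $S_b$, is Lipschitz and semiconvex by the argument of Appendix A. Up to $O(h^2)$, the actions $a_1,\dots,a_m$ earn

$$
\frac hm\sum_lr(y,a_l)+\varphi\Big(y+\frac hm\sum_lF(y,a_l)\Big)\le\max_l\big[hr(y,a_l)+\varphi(y+hF(y,a_l))\big]+Ch^2.
$$

Up to $O(h^2)$, the bracket is the value of holding $a_l$ for the whole block. Holding actions therefore costs $Ch^2$ per block and $Ch$ in total.

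The resulting action in block $b$ depends only on $s_0,S_0,\dots,S_{b-1}$, which the history determines. The late case of the claim transfers this policy to the true system. ∎

## C Proof of Proposition 2

Constants in this appendix may depend on the environment. Let $x,x'$ be the centers of $U,U'$, and choose $\eta>0$ so that both radii exceed $4\eta$.

For every $R$ there are $c,h_0>0$ such that, for $|z|\le R$ and $h\le h_0$,

$$
\mathbb P\big(|L_t|\le\eta\text{ on }[0,h],\ \ |L_t-z|\le\eta\text{ on }[2h,3h]\big)\ge ch. \tag{10}
$$

To see this, split off the jumps larger than $\eta/8$. Their Lévy measure is finite. By full support and compactness, it gives mass at least $c$ to every ball $B(z,\eta/2)$ with $|z|\le R$. With probability at least $ch$, exactly one such jump occurs in $[0,3h]$, at a time in $(h,2h)$ and with a value in that ball. The independent remainder of $L$ stays within $\eta/2$ of zero with probability at least $1/2$ when $h_0$ is small. This proves (10).

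We also take $3\Lambda h_0\le\eta$, $3h_0\le\min I$ and $12h_0\le|I|$. Under every policy, $|s_i|\le|s_0|+\Lambda T+\sup_{t\le T}|L_t|$. So for a large $R\ge|x'-x|$, we have $\mathbb P(|s_i-x|\le R)\ge1/2$ for all $i$. Apply (10) from step $i-3h/\delta$, with $h\in[h_0/2,h_0]$ a multiple of $\delta$ and $z=x-s_{i-3h/\delta}$. For every policy and all $i\delta\in I$, this gives

$$
\mathbb P(|s_i-x|\le2\eta)\ge c_1>0.
$$

Now let $h=m\delta\le h_0$, and place at least $|I|/(6h)$ disjoint windows of $3m$ steps in $I$. Call a window *exposed* if it starts within $2\eta$ of $x$ and has no decision after its first step. For a time-triggered policy, this is already determined at the first step.

By (10) with $z=x'-x$, an exposed window has conditional probability at least $ch$ of spending its first $m$ steps in $U$ and its last $m$ steps in $U'$. By (5), its action gaps then sum to at least $c_0h$. Since $J^*-J(\pi)=\mathbb E\sum_iA_i(s_i,a_i)$,

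$$
J^*-J(\pi)\ge ch^2\Big(\frac{c_1|I|}{6h}-N(\pi)\Big).
$$

Let $c_2$ be small. If $N(\pi)\le c_2/\delta$, take $m=\lfloor c_2/(\delta N(\pi))\rfloor$. The loss is then at least $c/N(\pi)$, which proves the proposition. ∎

It remains to check that (6) implies (5). Since $V_k$ is $Ck\delta$-Lipschitz, we have $A_i(s,a)\ge\delta\,\Gamma(s,a)-C\delta(T-i\delta)$. Also, $\Gamma$ is $2\Lambda$-Lipschitz in $s$. Thus (5) holds for small balls around $x,x'$ and an interval $I$ close to $T$.

## D Proof of Theorem 3

Write

$$
\Psi=\Psi(\rho),\qquad b=(\Lambda+2)\rho,\qquad \ell=\rho\,(1+\delta\Psi/\beta),\qquad g_a(s)=s+\delta F(s,a).
$$

We repeatedly use $\rho\Psi\ge1$.

### D.1 Counting Decisions and Reducing to Events

Let $o_i$ be the state at the last decision up to and including step $i$. Put $\varphi(y)=1-e^{-|y|^2/\rho^2}$. Lemma 4(3) gives

$$
\mathbb E\varphi(s_{i+1}-o_i)\le\mathbb E\varphi(s_i-o_i)+C\delta\Psi.
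$$

A decision resets this quantity to zero. If the decision is caused by an exit from the ball, the reset lowers it by at least $1/2$. Summing over $i$ bounds the expected number of exits by $C\Psi$. The coins cause at most $qn$ further decisions in expectation, which proves the bound on $N(\pi)$.

Call step $0$ an *event*. Call step $i+1$ an event if $|w_i|>b$ or the coin tossed in that transition shows heads. The events after step $0$ are independent, have probability $\beta$, and do not depend on states or actions. SAR decides at every event, because $|w_i|>b$ implies

$$
|s_{i+1}-o_i|\ge|w_i|-\Lambda\delta-\rho>\rho.
$$

Let $u_k(s)$ be the best $k$-step return among controls that change action only at events. Let $Q_k^a(s)$ be the best such return with first action $a$, and put $D_k^a=u_k-Q_k^a\ge0$. We set $u_k$, $V_k$ and $D_k^a$ to zero for $k\le0$.

An agent with the SAR stopping rule can imitate any such control by keeping its action at the other decisions. By backward induction over decision steps, the best return under this stopping rule is attained by an action rule depending only on the current step and state. It therefore suffices to prove

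$$
\int p\,(V_n-u_n)\le C\ell^2. \tag{11}
$$

Let $E$ indicate that the next step is an event. Dynamic programming gives, for $k\ge1$,

$$
Q_k^a(s)=\delta r(s,a)+\mathbb E\big[(u_{k-1}-1_{E^c}D_{k-1}^a)(g_a(s)+w)\big].
$$

Consequently, for every integer $k$,

$$
u_k(s)-\mathbb Eu_{k-1}(g_a(s)+w)-\delta r(s,a)1_{k\ge1}=D_k^a(s)-\mathbb E\big[1_{E^c}D_{k-1}^a(g_a(s)+w)\big]. \tag{12}
$$

### D.2 The Averaged Comparison

Let $\rho\le\lambda\le1$. We introduce two independent symmetric random variables, both independent of the disturbances and coins:

- $Z\in\mathbb R^d$ has density proportional to $\exp(-\sqrt{1+|z|^2})$.
- $H\in\{-n,\dots,n\}$ has $\mathbb P(H=j)$ proportional to $e^{-|j|\delta/\lambda}$.

They satisfy $\mathbb E|\lambda Z|^2+\mathbb E(H\delta)^2\le C\lambda^2$.

**Lemma 5.** *There is $C_1\ge1$ such that, if $C_1\ell\le\lambda\le1$, then for all $x$,*

$$
V_n(x)\le\mathbb Eu_{n+H}(x+\lambda Z)+C\lambda^2.
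$$

*Proof.* Take an optimal control for $V_n(x)$, with trajectory $X_i$. Extend it to $2n$ steps by choosing $a_i$ to maximize $r(X_i,\cdot)$ for $i\ge n$. Let $R_k$ be its expected reward over the first $k$ steps. By (7), for $0\le j\le n$,

$$
R_{n+j}-R_n\ge R_n-R_{n-j}-C(j\delta)^2.
$$

Since $H$ is symmetric,

$$
\mathbb ER_{n+H}\ge V_n(x)-C\lambda^2. \tag{13}
$$

Define $B_0=\mathrm{Id}$ and $B_{i+1}=\nabla g_{a_i}(X_i)B_i$. Since $\Lambda\delta\le1/2$, both $\|B_i\|$ and $\|B_i^{-1}\|$ are at most $C$. Put

$$
Y_i=X_i+\lambda B_iZ,\qquad Y_i'=g_{a_i}(Y_i)+w_i,\qquad k_i=n+H-i.
$$

Taylor's theorem gives $|Y_i'-Y_{i+1}|\le C\delta\lambda^2|Z|^2$. We claim that

$$
\mathbb E\big[1_{E^c}D_{k_i-1}^{a_i}(Y_i')\big]\le\mathbb ED_{k_i}^{a_i}(Y_i), \tag{14}
$$

where $E$ refers to step $i+1$.

Condition on $w_0,\dots,w_{i-1}$, which fixes $X_i$, $B_i$ and $a=a_i$. The density $\kappa$ of $Y_i$ is an affine image of the density of $Z$. It satisfies

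$$
|\nabla\kappa|\le C\kappa/\lambda,\qquad\|\nabla^2\kappa\|\le C\kappa/\lambda^2.
$$

In particular, $\kappa$ changes by a bounded factor over distances at most $b$. Taylor's theorem and Lemma 4(2) give

$$
\mathbb E[\kappa(y-w);|w|\le b]\le\kappa(y)\Big(\mathbb P(|w|\le b)+\frac{C\delta\rho\Psi}\lambda\Big),
$$

where we used $\rho\le\lambda$ for the second-order term.

The map $g_a$ is a diffeomorphism. It moves points by at most $\Lambda\delta$, and its Jacobian determinant is at least $e^{-C\delta}$. So the density of $g_a(Y_i)$ is at most $e^{C\delta/\lambda}\kappa$. It follows that the density of $Y_i'$ restricted to $E^c$ is at most

$$
e^{C\delta/\lambda}\Big(1-\beta+\frac{C\delta\rho\Psi}\lambda\Big)\kappa\le\exp\Big(-\beta+\frac{C\delta\rho\Psi}\lambda\Big)\kappa.
$$

For every $k\ge1$ we also have $\mathbb P(k_i-1=k)\le e^{\delta/\lambda}\,\mathbb P(k_i=k)$. The truncation of $H$ does not affect this, because $k+i-n>-n$. The variable $k_i$ is independent of $(Y_i,Y_i',E)$, and $D_k^a$ is nonnegative and vanishes for $k\le0$. Hence the left side of (14) is at most $\exp(-\beta+C_1\delta\rho\Psi/\lambda)$ times the right side, with $C_1\ge1$ independent of $\lambda$. This factor is at most one when $\lambda\ge C_1\ell$, which proves (14).

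Now apply (12) at $(k_i,Y_i,a_i)$ and take expectations. By (14) and the Lipschitz bound on $u_k$,

$$
\mathbb Eu_{k_i}(Y_i)-\mathbb Eu_{k_{i+1}}(Y_{i+1})\ge\delta\,\mathbb E\big[r(Y_i,a_i)1_{i<n+H}\big]-C\delta\lambda^2.
$$

Since $Z$ is centered and independent of $(X_i,B_i,a_i,H)$, replacing $Y_i$ by $X_i$ in the reward costs at most $C\delta\lambda^2$. Sum over $0\le i<2n$ and use $k_{2n}\le0$. We obtain $\mathbb Eu_{n+H}(x+\lambda Z)\ge\mathbb ER_{n+H}-C\lambda^2$, and (13) completes the proof. ∎

### D.3 Joint Semiconvexity in State and Time

**Lemma 6.** *If $k-j$ and $k+j$ lie in $\{0,\dots,3n\}$, then for all $x,y$,*

$$
u_{k+j}(x+y)+u_{k-j}(x-y)\ge2u_k(x)-C\big(|y|^2+(j\delta)^2+\ell^2\big), \tag{15}
$$

$$
V_{k+j}(x+y)+V_{k-j}(x-y)\ge2V_k(x)-C\big(|y|^2+(j\delta)^2\big). \tag{16}
$$

*Proof.* By symmetry assume $j\ge0$, and put $m=k-j$. Let $(a_i)$ be optimal for $u_k(x)$, with trajectory $s_i$. Define a control $(a_i')$, with trajectory $s_i'$ from $x$, as follows. It agrees with $(a_i)$ before step $m$. At each event $i\ge m$ it chooses a maximizer of $r(s_i',\cdot)$, and between events it keeps its action. We claim that

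$$
\sum_{i=m}^{m+2j-1}\mathbb Er(s_i',a_i')\ge2\sum_{i=m}^{m+j-1}\mathbb Er(s_i,a_i)-Cj(j\delta+\ell). \tag{17}
$$

Write $r=\bar r-\Gamma$. The trajectories share their disturbances, so $|s_i'-s_i|\le2\Lambda j\delta$ for $m\le i<m+j$. Together with (7), this gives (17) with $\bar r$ in place of $r$.

To treat $\Gamma$, let $\sigma_i$ be the larger of $m$ and the last event up to step $i$. Then $\mathbb E(i-\sigma_i)\le(1-\beta)/\beta$. Given the pattern of events, the disturbances $w_{\sigma_i},\dots,w_{i-1}$ are independent copies of $w$ conditioned on $|w|\le b$. Since $1-\beta\le\mathbb P(|w|\le b)$, Lemma 4(2) gives

$$
\mathbb E|s_i'-s_{\sigma_i}'|\le\frac{\Lambda\delta}\beta+\frac{C\delta\rho\Psi}\beta+\Big(\frac{C\delta\rho^2\Psi}\beta\Big)^{1/2}\le C\ell.
$$

The three terms bound the drift, the mean of the disturbances, and their fluctuation.

Let $O_i$ be the set on which none of the steps $m,\dots,i$ is an event. The numbers $\gamma_i=\mathbb E[1_{O_i}\Gamma(s_m',a_m')]$ are nonincreasing. On $O_i$, both controls hold the same action and their trajectories agree. Off $O_i$, we have $\Gamma(s'_{\sigma_i},a_i')=0$. Since $\Gamma$ is nonnegative and Lipschitz in the state,

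$$
\mathbb E\Gamma(s_i',a_i')\le\gamma_i+C\ell,\qquad\mathbb E\Gamma(s_i,a_i)\ge\gamma_i-C\ell.
$$

Monotonicity gives $\sum_{i=m}^{m+2j-1}\gamma_i\le2\sum_{i=m}^{m+j-1}\gamma_i$, and (17) follows.

Run $(a_i')$ for $k+j$ steps from $x+y$, and for $m$ steps from $x-y$. Expand both returns around $x$. The terms linear in $y$ cancel over the first $m$ steps, and the remaining $2j$ steps contribute at most $Cj\delta|y|$. The second-order terms are at most $C|y|^2$. By (17), the two returns at $y=0$ sum to at least $2u_k(x)-Cj\delta(j\delta+\ell)$. This proves (15).

For (16), repeat the argument with every step an event. Then $\Gamma(s_i',a_i')=0$ for $i\ge m$, so the terms involving $\ell$ do not appear. ∎

### D.4 Curvature of the Optimal Return in the Horizon

Lemma 6 bounds second differences from below. After averaging over the initial state, we can also bound them from above. Put $v_k=\int pV_k$.

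**Lemma 7.** *For $1\le k<3n$, we have $v_{k+1}-2v_k+v_{k-1}\le C\delta^2$.*

*Proof.* Call the left side $\Delta$. Let $W_k(s)=\mathbb EV_k(s+w)$ and $G=W_k-W_{k-1}$. Since $|V_k-V_{k-1}|\le\Lambda\delta$, Lemma 4(4) gives

$$
\int p\,(W_k-W_{k-1})=v_k-v_{k-1}+O(\delta^2), \tag{18}
$$

and the same holds with $k+1$ in place of $k$.

Let $a$ be an optimal first action for $V_{k+1}(s)$, and put $y=\delta F(s,a)$. Using the same action for $V_k(s)$ shows that

$$
V_{k+1}(s)-V_k(s)\le G(s+y). \tag{19}
$$

The functions $W_k$ inherit (16). Thus $2W_k(s+y)\le W_{k+1}(s)+W_{k-1}(s+2y)+C\delta^2$, which rearranges to

$$
\begin{aligned}
G(s+y)-G(s)\le{}&\tfrac12\,[W_{k+1}-2W_k+W_{k-1}](s)\\
&+\tfrac12\,[W_{k-1}(s+2y)-2W_{k-1}(s+y)+W_{k-1}(s)]+C\delta^2.
\end{aligned} \tag{20}
$$

The vector $y$ depends on $s$, so we bound the last bracket uniformly over $|y|\le\Lambda\delta$. Add $C|\cdot|^2$ to $W_{k-1}$ and subtract a supporting affine function at $s$. This gives a convex function $\varphi\ge0$ with $\varphi(s)=0$, and the bracket is at most $\varphi(s+2y)$.

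With $t=2\Lambda\delta\sqrt d$, the point $s+2y$ lies in the convex hull of the points $s\pm te_l$. Hence the bracket is at most

$$
\sum_{l=1}^d\big[W_{k-1}(s+te_l)-2W_{k-1}(s)+W_{k-1}(s-te_l)\big]+Ct^2.
$$

Integrate against $p$ and move the second differences onto $p$. By (A2) and boundedness of $W_{k-1}$, the result is at most $C\delta^2$.

Combining (18), (19) and (20) now gives $\Delta\le\frac12\Delta+C\delta^2$, which proves the lemma. ∎

### D.5 Completing the Proof

Take $\lambda=C_1\ell$. If $\lambda>1$, then (11) follows from boundedness of the rewards, so assume $\lambda\le1$.

Apply (15) with center $(n+H,\,x+\lambda Z)$ and offset $(H,\lambda Z)$:

$$
u_n(x)\ge2u_{n+H}(x+\lambda Z)-u_{n+2H}(x+2\lambda Z)-C\big(|\lambda Z|^2+(H\delta)^2+\ell^2\big).
$$

This also holds when $n+2H<0$, because then $|H|\delta>T/2$ and all the values are bounded. Take expectations, and use Lemma 5 and $u\le V$. We obtain

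$$
V_n(x)-u_n(x)\le\mathbb EV_{n+2H}(x+2\lambda Z)-V_n(x)+C\lambda^2.
$$

Since $Z$ is centered, (A2) gives $\|\mathbb Ep(\cdot-2\lambda Z)-p\|_{L^1}\le C\lambda^2$. Integrating against $p$ therefore yields

$$
\int p\,(V_n-u_n)\le\mathbb Ev_{n+2H}-v_n+C\lambda^2.
$$

Summing Lemma 7 gives $v_{n+j}+v_{n-j}-2v_n\le C(j\delta)^2$ for $0\le j\le n$. For $n<j\le2n$, the same inequality follows from boundedness. Since $H$ is symmetric,

$$
\mathbb Ev_{n+2H}-v_n\le C\,\mathbb E(H\delta)^2\le C\lambda^2.
$$

This proves (11), and hence Theorem 3. ∎
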